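\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\def\P{{\mathrm P}}
\def\E{{\mathrm E}}
\def\d{{\mathrm d}}
\newcommand{\R}{\mathbb R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cM}{\mathcal M}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
\newcommand{\cG}{\mathcal G}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\ind}{\mathbf 1}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{On the effective dimension of causal forests on manifolds}
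\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the covariates lie on an $m$-dimensional manifold in $\R^d$, which dimension does a causal forest pay for? We study forests that draw $q$ candidate coordinates at each node and leave at least a fraction $\alpha$ of the observations on each side of a split. The splitting rule is otherwise arbitrary and may use outcomes. We assume $m\ge2$, Lipschitz regression functions, and nondegeneracy and separation conditions on the covariates. For a fixed number of trees with optimally tuned leaves of size $\gg\log n$, we prove that the error at a random test point, in the worst case over rules and regression functions, is $n^{-1/(m_*+2)+o(1)}$. The effective dimension $m_*$ is an explicit function of $q$, $\alpha$, and the linear dependencies among the coordinates along the manifold. On a manifold in general position, all honest forests of this kind attain the minimax rate $n^{-1/(m+2)}$ if $q/d<H(\alpha)/\{m-1+H(\alpha)\}$, where $H$ is the binary entropy. If the inequality is reversed, some miss it by a power of $n$. For smaller $q/d$ we also prove risk bounds away from degenerate points for any number of trees, and a central limit theorem at typical points.
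\end{abstract}

\section{Introduction}\label{sec:intro}

Let $(X_i,D_i,Y_i)$, $i\in[n]:=\{1,\dots,n\}$, be independent copies of $(X,D,Y)$. Here $X\in\R^d$ is a covariate, $D\in\{0,1\}$ is a treatment, and $Y=Y(D)$ is one of two potential outcomes. The target is the conditional average treatment effect
\[
\tau(x):=\E[Y(1)-Y(0)\mid X=x].
\]
Causal forests \citep{AI16,WA18} estimate $\tau$ by comparing the two treatment groups within the leaves of randomized axis-aligned trees. Following \citet{HFH23}, we study them under two kinds of conditions:
\begin{itemize}
\item[\bf (R)] {\bf regression assumption}: the functions $\mu_\omega(x):=\E[Y\mid X=x,D=\omega]$ are Lipschitz;
\item[\bf (M)] {\bf manifold assumption}: $X$ has a density on an unknown $m$-dimensional manifold.
\end{itemize}
The minimax error is then of order $n^{-1/(m+2)}$ \citep{St82}. \citet{HFH23} showed that a kernel-smoothed causal forest attains it, provided that the partitions are independent of the data and that their leaves are smaller than the kernel window. They left data-dependent splits open. The underlying question is whether a forest, which sees the manifold only through its coordinates, produces small leaves by itself.

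Existing optimality results take one of three other routes. The first uses neighborhoods built without the outcomes. Examples are random projection trees and randomly rotated $k$-d trees \citep{DF08,KD12,Ve12}, Mondrian and tessellation forests \citep{MGS20,OT21}, and subsampled nearest neighbors \citep{KLS19}.

The second route builds control of the shape of the cells into the algorithm \citep{ZJB24,BPS26,BP26}. \citet{BPS26} also show that, on a cube, choosing the split coordinate at random does not provide this control.

The third keeps the CART criterion and assumes that the regression function is visible to it, through impurity decrease or related conditions \citep{CVFL22,VW26,XCT26}. For balanced forests with an arbitrary criterion, the benchmark remains \citet{WA18}, whose bounds concern full-dimensional covariates and have exponents of order $1/d$.

We determine the worst-case exponent of such forests on a manifold. The algorithm is constrained only through feature subsampling, split balance, and leaf size. Under the nondegeneracy and separation conditions of Section \ref{sec:theory}, we show that
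\begin{itemize}
\item[(1)] for a fixed number of trees, the worst-case error at a random test point is governed by an explicit effective dimension $m_*\ge m$, with upper and lower bounds of matching exponents;
\item[(2)] on manifolds in general position, which include almost every rotation of any given one, adaptation has a sharp threshold in the fraction $q/d$ of candidate coordinates;
\item[(3)] in general position with $q/d\le\alpha/(6m)$, honest forests with any number of trees attain the minimax risk away from degenerate points (in $L^2$ if $m\ge3$, in $L^1$ if $m=2$), and suitably subsampled infinite forests are asymptotically normal at typical points.
\end{itemize}
We also give a flat manifold on which no splitting rule adapts when $q/d$ is small. Adaptation therefore depends on the position of the manifold relative to the axes.

The upper bounds come from a self-correction of the cells. A cell that is thin in some directions is thin only in the coordinates that describe those directions. If these coordinates are few, the candidate set usually misses them, and every available split then shortens the cell in its long directions. We quantify this with a Lyapunov function modeled on the height functions that \citet{EMM98} and \citet{EM04} use on the space of lattices. \citet{MFLL26} also treat splitting as a policy acting on random candidate sets, in a model with midpoint cuts.

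\vspace{0.3cm}
\noindent{\bf Paper organization.} Section \ref{sec:setup} defines the forests and Section \ref{sec:theory} states the statistical results. Section \ref{sec:framework} gives the geometric theorem behind them, and Section \ref{sec:disc} lists what remains open. The appendix contains the proofs.

\section{Setup}\label{sec:setup}

Let $\zeta$ be the law of $X$ and $\cX$ its support, assumed compact. Distances are in the maximum norm. A \emph{box} is a product of $d$ bounded intervals, and $\Delta(C):=\diam(C\cap\cX)$.

A tree is grown from an ordered subsample drawn uniformly without replacement. The subsample consists of an estimation sample $\cI$ of size $s$ and an auxiliary sample of a given size between $0$ and $s$. Write $|C|$ for the number of $i\in\cI$ with $X_i\in C$.

The root is a box containing $\cX$. At each node, a \emph{rule} first decides whether to stop. If it does not, a candidate set $J$ is drawn uniformly from the $q$-element subsets of $[d]$, independently of everything else, as in \citet{Br01}. The rule then picks $j\in J$ and a threshold $t$, and divides the node according to whether $x_j\le t$. The rule can be any measurable function of the subsample, an independent random seed, and the candidate sets drawn so far along the path to the node. It is \emph{honest} if it does not use $\{Y_i\}_{i\in\cI}$.

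\begin{assumption}[Regular forests]\label{asp:rf}
Fix $q\in[d]$, $\alpha\in(0,1/2)$, and $\Lambda\ge1/\alpha$.
\begin{enumerate}[itemsep=-.5ex,label=(\roman*)]
\item Every child $C'$ of a node $C$ satisfies $|C'|\ge\alpha|C|$.
\item Every leaf $L$ satisfies $k\le|L|\le\Lambda k$, where $k=k_n\le s=s_n$ and $k/\log n\to\infty$.
\end{enumerate}
\end{assumption}

Let $L(x)$ be the leaf containing $x$, and let $\bar Y_\omega(L)$ be the average of $Y_i$ over $i\in\cI$ with $X_i\in L$ and $D_i=\omega$. An empty average is zero. The tree predicts $\bar Y_1(L(x))-\bar Y_0(L(x))$. The causal forest $\hat\tau(x)$ averages $B$ trees that are independent given the data. For $B=\infty$ it is the conditional expectation of one tree given the data.

\begin{remark}
Balance conditions of this type are due to \citet{Me06} and \citet{WA18}; unlike the latter, we do not allow bounded leaf sizes. A typical regular rule splits every node with $|C|>\Lambda k$ and maximizes the CART or causal tree criterion over the balanced candidate splits. It is honest if the criterion is computed from the auxiliary sample. No kernel smoothing is applied.
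\end{remark}

Constants in $\lesssim$ and $\asymp$ may depend on $\zeta$ and on the fixed parameters, including $d$. They do not depend on $n$, $s$, $k$, or the rule. Throughout, $X_0\sim\zeta$ is an independent test point.

\section{Theory}\label{sec:theory}

We begin with the precise forms of {\bf (R)} and {\bf (M)}.

\begin{assumption}\label{asp:causal}
Given $X$, the treatment $D$ is independent of $(Y(0),Y(1))$, and $\eta\le\P(D=1\mid X)\le1-\eta$ for a fixed $\eta\in(0,1/2]$. Moreover $|Y|\le1$, and $\mu_0,\mu_1$ are $1$-Lipschitz on $\cX$.
\end{assumption}

Let $\cP$ be the class of such models with covariate law $\zeta$. In each of them $\tau=\mu_1-\mu_0$.

Let $\cM\supset\cX$ be an $m$-dimensional $C^\infty$ embedded submanifold of $\R^d$, with $2\le m\le d$. For $x\in\cM$ and $F\subset[d]$, let $\rk_x(F)$ be the rank of the coordinate functions $\{x_j:j\in F\}$, viewed as linear forms on the tangent space $T_x\cM$. The set $F$ is a \emph{flat} at $x$ if adding any other coordinate raises its rank.

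Call $x$ \emph{nondegenerate} if it has a neighborhood in $\cM$ on which $\zeta$ has a continuous positive Hausdorff density, the rank of each $F$ is constant, and each single coordinate has rank one. Let $r$ be the largest number of coordinates in which two distinct points of $\cX$ agree.

\begin{assumption}\label{asp:manifold}
(i) $\zeta$-almost every point is nondegenerate. (ii) Any two distinct points of $\cX$ differ in at least $q$ coordinates, that is, $r+q\le d$.
\end{assumption}

\begin{remark}
If $\cM$ is real analytic and no coordinate is locally constant, the rank conditions in (i) hold outside a closed null set. Condition (ii) is automatic for $q=1$. Without it, there are two points that a rule can avoid separating whatever the candidate set.
\end{remark}

Let $\cF$ be the finite collection of pairs $(F,i)$, $1\le i\le m-1$, such that $F$ is a flat of rank $i$ at some nondegenerate point. The candidate set meets a given set of $l$ coordinates with probability
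\[
p(l):=1-\binom{d-l}{q}\Big/\binom dq.
\]
Write $p_F:=p(|F|)$. For $(F,i)\in\cF$, the coordinates in $F$ are locally constant along fibers of dimension $m-i\ge1$, so $p_F\le p(r)<1$. With $H(\alpha):=-\alpha\log_2\alpha-(1-\alpha)\log_2(1-\alpha)$, define
\begin{equation}\label{eq:mstar}
m_0:=\max_{(F,i)\in\cF}\ (m-i)\Big\{1+\frac{p_F}{(1-p_F)H(\alpha)}\Big\},\qquad m_*:=\max(m,m_0).
\end{equation}

\begin{theorem}[Effective dimension]\label{thm:main}
Suppose Assumption \ref{asp:manifold} holds and $B<\infty$ is fixed.
\begin{enumerate}[itemsep=-.5ex,label=(\roman*)]
\item Let $\bar m\ge m$ and $\bar m>m_0$. If $s\asymp n$ and $k\asymp n^{2/(\bar m+2)}$, then uniformly over $\cP$ and over all honest regular rules,
\[
\hat\tau(X_0)-\tau(X_0)=O_\P\big(n^{-1/(\bar m+2)}\big).
\]
Without honesty, $k\asymp n^{2/(\bar m+2)}(\log n)^{\bar m/(\bar m+2)}$ gives $O_\P((\log n/n)^{1/(\bar m+2)})$.
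\item There is an honest regular rule with the following property. For every $m'\in(0,m_*)$ there is $c>0$ such that, for all sequences $s,k$ allowed by Assumption \ref{asp:rf},
\[
\liminf_{n\to\infty}\ \sup_{\cP}\ \P\Big(|\hat\tau(X_0)-\tau(X_0)|\ge c\,n^{-1/(m'+2)}\Big)\ge c.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Formula \eqref{eq:mstar} counts bits. A split reveals between $H(\alpha)$ bits and one bit about $X_0$. Splits in $F$ do not locate $X_0$ along the $(m-i)$-dimensional fibers of $F$. The least favorable rule spends $p_F$ bits per step on $F$ and only $(1-p_F)H(\alpha)$ on the fibers. For example, on the cube $[0,1]^d$ with $q=1$ one gets $m_*=1+(d-1)/H(\alpha)$. For $q=1$ and $\alpha\to1/2$, the condition $m_0<m$ becomes $|F|/d<i/m$ for all $(F,i)\in\cF$, the strict form of the subspace condition for rank-one Brascamp--Lieb inequalities \citep{Ba98}.
\end{remark}

Say that $\zeta$ is in \emph{general position} if $r\le2m$ and, at $\zeta$-almost every point, any $m$ coordinates have rank $m$. This is the typical situation.

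\begin{proposition}\label{prop:generic}
Suppose $\zeta$ has a continuous positive density near $\zeta$-almost every point of $\cM$. For Haar-almost every orthogonal matrix $\mathsf Q$, the law of $\mathsf QX$ is in general position and satisfies Assumption \ref{asp:manifold}(i).
\end{proposition}

\begin{corollary}[Sharp threshold]\label{cor:threshold}
Suppose Assumption \ref{asp:manifold} holds, $\zeta$ is in general position, and $B<\infty$ is fixed. If
\begin{equation}\label{eq:threshold}
\frac qd<\frac{H(\alpha)}{m-1+H(\alpha)},
\end{equation}
then every honest regular forest with $s\asymp n$ and $k\asymp n^{2/(m+2)}$ has error $O_\P(n^{-1/(m+2)})$ at $X_0$, uniformly over $\cP$. If the reverse strict inequality holds, then $m_*>m$, and some honest regular rule misses this rate by a power of $n$ for all permitted $s,k$.
\end{corollary}

For $\alpha=0.2$, the threshold is about $0.42$ when $m=2$ and $0.265$ when $m=3$. For fixed $m$ and $\alpha$, the choice $q\approx\sqrt d$ satisfies \eqref{eq:threshold} and Assumption \ref{asp:manifold}(ii) once $d$ is large. Outside general position, a small $q/d$ can instead defeat every rule, including CART.

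\begin{proposition}\label{prop:bad}
Let $\zeta$ be uniform on $\{(u_1,\dots,u_{m-1},u_m,\dots,u_m):u\in[0,1]^m\}\subset\R^d$. For each $n$ there is a model in $\cP$ under which every regular forest, with any $B$, satisfies
\[
\P\Big(|\hat\tau(X_0)-\tau(X_0)|\ge n^{-q/(\alpha d)}/128\Big)\ge1/16.
\]
\end{proposition}

\citet{Ni26} studies other effects of repeated columns on causal forests.

When $B$ is unbounded, rare trees with large leaves contribute to the bias, and moments of the diameter are needed. For $\gamma>0$ and $\bar m\ge m$, put $\beta:=\gamma/\bar m$ and $b_i:=1-\beta+\gamma/(m-i)$. Call $(\gamma,\bar m)$ \emph{admissible} if $\beta<1$ and
\begin{align}
p_F\,2^\beta+(1-p_F)\{\alpha^{b_i}+(1-\alpha)^{b_i}\}&<1\qquad\text{for all }(F,i)\in\cF,\label{eq:A}\\
p(r)\,2^\beta+(1-p(r))(1-\alpha)^{1-\beta}&<1.\label{eq:B}
\end{align}

\begin{lemma}\label{lem:adm}
Suppose Assumption \ref{asp:manifold} holds.
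(i) If $\bar m\ge m$ and $\bar m>m_0$, then $(\gamma,\bar m)$ is admissible for all small $\gamma>0$.
(ii) If $\zeta$ is in general position and $q/d\le\alpha/(6m)$, then $(\gamma,m)$ is admissible for $0<\gamma\le\min(2,m-1)$.
\end{lemma}

\begin{theorem}[Risk]\label{thm:risk}
Suppose Assumptions \ref{asp:rf}, \ref{asp:causal}, and \ref{asp:manifold} hold, and $(\gamma,\bar m)$ is admissible with $1\le\gamma\le2$. Let $\cK$ be a compact set of nondegenerate points. For honest forests, uniformly in $B\le\infty$,
\[
\Big(\E\int_\cK|\hat\tau-\tau|^\gamma\,\d\zeta\Big)^{1/\gamma}\lesssim\Big(\frac ks\Big)^{1/\bar m}+\frac1{\sqrt k}.
\]
Without honesty the last term becomes $\sqrt{\log n/k}$.
\end{theorem}

In the setting of Lemma \ref{lem:adm}(ii) with $m\ge3$, a tuned honest forest thus has mean squared error $O(n^{-2/(m+2)})$ on $\cK$. By Corollary \ref{cor:threshold}, the order $1/m$ in the bound on $q/d$ cannot be improved.

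\begin{theorem}[Central limit theorem]\label{thm:clt}
Suppose Assumptions \ref{asp:rf}, \ref{asp:causal}, and \ref{asp:manifold} hold, $(1,m)$ is admissible, and $\Var(Y\mid X,D)$ is bounded away from zero. Let the forest be honest with $B=\infty$, $s/n\to0$, and $n(k/s)^{1+2/m}\to0$. There are nonrandom $\sigma_n(x)$ such that, in $\zeta$-probability over $x$, the quantity $\sigma_n^2(x)nk/s$ is bounded away from zero and infinity, and
\[
\sup_{t\in\R}\Big|\P\big(\hat\tau(x)-\tau(x)\le t\sigma_n(x)\big)-\Phi(t)\Big|\longrightarrow0,
\]
where $\Phi$ is the standard normal distribution function.
\end{theorem}

\begin{remark}
With $k\asymp\log^2n$ and $s\asymp n^b$, Theorem \ref{thm:clt} allows every $b\in(m/(m+2),1)$. The lower limit for $b$ in \citet{WA18} tends to one as $d$ grows. Their theorem and those of \citet{HFH23} concern a prescribed point, whereas ours concern $\zeta$-typical points.
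\end{remark}

\section{A general framework}\label{sec:framework}

The upper bounds above follow from a statement that involves no data. An \emph{$(\alpha,v,\Lambda)$-tree} is grown as in Section \ref{sec:setup}, by a rule that depends only on the candidate sets along the path, subject to
\[
\zeta(C')\ge\alpha\zeta(C)\ \text{ for every child $C'$ of $C$},\qquad v\le\zeta(L)\le\Lambda v\ \text{ for every leaf }L.
\]
Conditionally on the data and the seed, a regular tree is with high probability of this form, with slightly different parameters.

\begin{theorem}[Leaf diameters]\label{thm:geom}
Suppose Assumption \ref{asp:manifold} holds and $(\gamma,\bar m)$ is admissible. Let $\cK$ be a compact set of nondegenerate points. Uniformly over $v\in(0,1]$ and all $(\alpha,v,\Lambda)$-trees,
\[
\E\big[\Delta(L(X_0))^\gamma\,\ind(X_0\in\cK)\big]\lesssim v^{\gamma/\bar m}.
\]
\end{theorem}

\begin{remark}
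For $\bar m=m$, a typical leaf has the same diameter, up to a constant, as a ball of equal mass in $\cM$. The rule has two ways to resist this. It can flatten small cells, which \eqref{eq:A} prevents. It can also keep distant parts of a curved manifold in one box, which \eqref{eq:B} prevents. Since the rule is arbitrary, the theorem applies equally to balanced partitions grown for regression, quantiles, or other targets.
\end{remark}

\section{Discussions}\label{sec:disc}

The dimension $m_*$ gives the exact exponent that feature subsampling and balance guarantee. The lower bound in Theorem \ref{thm:main} uses a least favorable rule, so a particular criterion such as CART may do better when $m_*>m$. We have not determined the exact exponent for $B\to\infty$; there, admissibility is only shown to be sufficient. Bounded leaves, unbalanced splits, growing $d$, and covariates that lie only near a manifold are also outside our results.

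\appendix

\section{Key lemmas}\label{sec:key}

The first lemma collects standard sampling facts; compare \citet{WW15}. Let $N_\omega(C)$ be the number of $i\in\cI$ with $X_i\in C$ and $D_i=\omega$, and let $\epsilon_i:=Y_i-\mu_{D_i}(X_i)$.

\begin{lemma}\label{lem:sample}
Under Assumptions \ref{asp:rf} and \ref{asp:causal}, there is an event $\Gamma$, determined by $\{(X_i,D_i)\}_{i\in\cI}$, with $\P(\Gamma^c)\le n^{-2}$ and the following properties for large $n$.
\begin{enumerate}[itemsep=-.5ex,label=(\roman*)]
\item On $\Gamma$, all boxes satisfy $|C|\lesssim s\zeta(C)+\log n$. Uniformly over boxes with $|C|\ge k$, we have $|C|=(1+o(1))s\zeta(C)$ and $N_\omega(C)\ge\eta|C|/2$.
\item Put
\[
S_i(x):=\ind_\Gamma\,(2D_i-1)\frac{\ind(i\in\cI,\ X_i\in L(x))}{N_{D_i}(L(x))},\qquad \xi(x):=\sum_iS_i(x)\epsilon_i.
\]
The prediction of the tree at $x\in\cX$ differs from $\tau(x)+\xi(x)$ by at most $2\Delta(L(x))\ind_\Gamma+4\cdot\ind_{\Gamma^c}$. Moreover $\E\xi(x)^2\lesssim1/k$ for honest rules, and $\E\xi(x)^2\lesssim\log n/k$ for all rules.
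\end{enumerate}
\end{lemma}

The second lemma describes small cells near a nondegenerate point $x_0$. Ranks and flats refer to $x_0$. A \emph{basis} of $F$ is a subset of $F$ whose size and rank both equal $\rk(F)$; a basis without qualification is a basis of $[d]$. Fix a basis $I_F$ of each flat $F$. Write $\pi_I$ for the projection onto the coordinates in $I$, and $\vol$ for Lebesgue measure in the relevant dimension. The quantity
\[
A_F(C):=\zeta(C)\big/\vol\big(\pi_{I_F}(C\cap\cX)\big)
\]
measures the average size of the fibers of $F$ in $C$.

\begin{lemma}\label{lem:shape}
For every $\varepsilon>0$ there are $g\in(0,1)$ and an open neighborhood $O$ of $x_0$ in $\cM$ with the following property. To every box $C$ with $\zeta(C)>0$ and $C\cap\cX\subset O$ one can attach numbers $0<\lambda_1\le\dots\le\lambda_m$ and flats $F_i$ of rank $i$ such that, for $1\le i\le m-1$:
\begin{enumerate}[itemsep=-.5ex,label=(\alph*)]
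\item $\zeta(C)\asymp\lambda_1\cdots\lambda_m$, $\ \Delta(C)\asymp\lambda_m$, and $A_{F_i}(C)\asymp\lambda_{i+1}\cdots\lambda_m$.
\item For every flat $F$ of rank $i$ and every box $C'\subset C$ of positive mass, $A_F(C')\lesssim\lambda_{i+1}\cdots\lambda_m$. If $F\ne F_i$, the factor $\lambda_{i+1}$ may be replaced by $\lambda_i$.
\item Suppose $\lambda_i\le g\lambda_{i+1}$. Let $C'$ be one side of a split of $C$ along coordinate $j$, with $\zeta(C')=a\zeta(C)$ and $a\ge\alpha$. Then $A_{F_i}(C')\le(1+\varepsilon)A_{F_i}(C)$. If $j\notin F_i$, then $A_{F_i}(C')=aA_{F_i}(C)$.
\end{enumerate}
The implied constants do not depend on $C$ or $C'$.
\end{lemma}

\section{Proofs in Section \ref{sec:framework}}

\begin{proof}[Proof of Theorem \ref{thm:geom}]
Let $C_0\supset C_1\supset\dots\supset C_T=L(X_0)$ be the nodes containing $X_0$, and put $\zeta_t:=\zeta(C_t)$. Let $\cG_t$ be generated by $C_0,\dots,C_t$ and the candidate sets at $C_0,\dots,C_{t-1}$. Then $T$ is a bounded stopping time.

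On $\{t<T\}$, condition on $\cG_t$ and the next candidate set. The two children carry fractions $a$ and $1-a$ of the mass, with $a\in[\alpha,1-\alpha]$, and $X_0$ enters them with these probabilities. We will use
\begin{equation}\label{eq:elem}
a^{1-\beta}+(1-a)^{1-\beta}\le2^\beta\quad(0<\beta<1),\qquad a^b+(1-a)^b\le\alpha^b+(1-\alpha)^b<1\quad(b>1).
\end{equation}
Note that $b_i>1$, because $\bar m>m-i$.

\medskip
{\bf Part I. Local drift.} By \eqref{eq:A}, we can choose $\varepsilon>0$ such that
\[
\varrho_0:=\max_{(F,i)\in\cF}\Big[p_F(1+\varepsilon)^\gamma2^\beta+(1-p_F)\{\alpha^{b_i}+(1-\alpha)^{b_i}\}\Big]<1.
\]
Fix $x_0\in\cK$, and take $O$ and $g$ from Lemma \ref{lem:shape}. Let $\theta\in(0,g]$ be a constant to be chosen; until then, implied constants do not depend on it. For a flat $F$ of rank $i\in[m-1]$ at $x_0$, define
\[
R_F(C):=\theta^{\,i}A_F(C)^{1/(m-i)}\zeta(C)^{-1/\bar m},\qquad\Psi(C):=\sum_FR_F(C)^\gamma,
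\]
where the sum runs over all such flats. We claim that for small $\theta$ there is $\varrho<1$ with
\begin{equation}\label{eq:drift}
\E[\Psi(C_{t+1})\mid\cG_t]\le\varrho\Psi(C_t)+1\qquad\text{on }\{t<T,\ C_t\cap\cX\subset O\}.
\end{equation}

Let $\lambda_i$ and $F_i$ belong to $C=C_t$. Put
\[
P_i:=\theta^{\,i(m-i)}\lambda_{i+1}\cdots\lambda_m\,\zeta(C)^{-(m-i)/\bar m}\qquad(0\le i\le m),
\]
so that $P_m=1$. For $i<m$ put $y_i:=P_i^{1/(m-i)}$, and let $y:=\max_{0\le i<m}y_i$. By Lemma \ref{lem:shape}(a), $y_i\asymp R_{F_i}(C)$ for $i\ge1$, and $y_0\asymp\zeta(C)^{1/m-1/\bar m}\le1$. Hence $y^\gamma\lesssim1+\Psi(C)$. Direct computation also gives
\begin{equation}\label{eq:convex}
P_i^2=\theta^2\,\frac{\lambda_{i+1}}{\lambda_i}\,P_{i-1}P_{i+1}\le\theta^2\,\frac{\lambda_{i+1}}{\lambda_i}\,y^{2(m-i)}\qquad(1\le i\le m-1).
\end{equation}
Consider a flat $F$ of rank $i$. There are three cases.
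\begin{itemize}
\item If $\lambda_i>\theta\lambda_{i+1}$, then \eqref{eq:convex} gives $y_i\le\theta^{1/(2m)}y$. Lemma \ref{lem:shape}(b) and $\zeta_{t+1}\ge\alpha\zeta_t$ yield $R_F(C_{t+1})\lesssim y_i\le\theta^{1/(2m)}y$.
\item If $\lambda_i\le\theta\lambda_{i+1}$ and $F\ne F_i$, the second part of Lemma \ref{lem:shape}(b) yields $R_F(C_{t+1})\lesssim\theta^{1/(m-i)}y_i\le\theta^{1/(2m)}y$.
\item If $\lambda_i\le\theta\lambda_{i+1}$ and $F=F_i$, apply Lemma \ref{lem:shape}(c) and \eqref{eq:elem}. After averaging over the child, a split in $F$ multiplies $R_F^\gamma$ by at most $(1+\varepsilon)^\gamma2^\beta$. Any other split multiplies it by at most $\alpha^{b_i}+(1-\alpha)^{b_i}$. The first bound is the larger, and the split lies in $F$ with probability at most $p_F$. Thus $\E[R_F(C_{t+1})^\gamma\mid\cG_t]\le\varrho_0R_F(C)^\gamma$.
\end{itemize}
Summing over $F$ gives
\[
\E[\Psi(C_{t+1})\mid\cG_t]\le\varrho_0\Psi(C)+c\,\theta^{\gamma/(2m)}(1+\Psi(C)),
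\]
with $c$ independent of $\theta$. A small $\theta$ proves \eqref{eq:drift}.

Cover $\cK$ by finitely many such sets $O$, each with its own $\Psi$, and let $\varrho$ be the largest of their constants. There is $\rho>0$ such that every subset of $\cX$ that meets $\cK$ and has diameter at most $\rho$ lies in one of these sets.

\medskip
{\bf Part II. Reaching a small cell.} Let $T_0$ be the first $t$ such that $\Delta(C_t)\le\rho$ or $t=T$. Choose $\beta'\in(\beta,1)$ for which the left side of \eqref{eq:B}, with $\beta'$ in place of $\beta$, equals some $\varrho'<1$. We claim that
\begin{equation}\label{eq:entry}
\E\,\zeta_{T_0}^{-\beta'}\lesssim1.
\end{equation}
The set $\{(x,x')\in\cX^2:\|x-x'\|\ge\rho\}$ is compact. By the definition of $r$, it is covered by finitely many products $Q\times Q'$ of open cubes whose $j$-th sides are disjoint for all but at most $r$ exceptional coordinates $j$. Let $N(C)$ count the pairs for which $C$ meets both $Q$ and $Q'$.

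Fix one pair. The split coordinate is exceptional for it with probability at most $p(r)$. After any other split, at most one child meets both cubes, and that child has mass fraction at most $1-\alpha$. By \eqref{eq:elem}, $U_t:=N(C_t)\zeta_t^{-\beta'}$ therefore satisfies $\E[U_{t+1}\mid\cG_t]\le\varrho'U_t$ on $\{t<T\}$. Hence $\E\sum_{t<T}U_t\lesssim1$. If $T_0\ge1$, then $N(C_{T_0-1})\ge1$, so $\zeta_{T_0}^{-\beta'}\le\alpha^{-\beta'}U_{T_0-1}$. This proves \eqref{eq:entry}.

\medskip
{\bf Part III. Stopping at the leaf.} Choose $\nu\in(0,\beta'-\beta]$ with $\varrho\alpha^{-\nu}\le1$. Suppose first that $C_{T_0}$ meets $\cK$ and $\Delta(C_{T_0})\le\rho$. Then $C_t\cap\cX$ lies in one fixed $O$ for all $t\ge T_0$. By \eqref{eq:drift}, $W_t:=\Psi(C_t)\zeta_t^{-\nu}$ satisfies
\[
\E[W_{t+1}\mid\cG_t]\le W_t+\alpha^{-\nu}\zeta_t^{-\nu}\qquad(T_0\le t<T).
\]
Since $\zeta_t\ge(1-\alpha)^{-(T-t)}v$, we have $\sum_{t<T}\zeta_t^{-\nu}\lesssim v^{-\nu}$. Also $W_{T_0}\lesssim\zeta_{T_0}^{-\beta'}$, because $A_F\lesssim1$. Optional stopping gives
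\[
\E[W_T\mid\cG_{T_0}]\lesssim\zeta_{T_0}^{-\beta'}+v^{-\nu}.
\]
By Lemma \ref{lem:shape}(a), $\Delta(C_T)\asymp A_{F_{m-1}}(C_T)$. Hence $\Delta(C_T)^\gamma\lesssim\Psi(C_T)\zeta_T^\beta\lesssim v^{\beta+\nu}W_T$, and
\[
\E[\Delta(C_T)^\gamma\mid\cG_{T_0}]\lesssim v^\beta\zeta_{T_0}^{-\beta'}.
\]
If instead $\Delta(C_{T_0})>\rho$, then $T_0=T$. The same bound holds because $\cX$ is bounded and $\zeta_T\le\Lambda v$. These two cases cover the event $\{X_0\in\cK\}$, so \eqref{eq:entry} completes the proof.
\end{proof}

\section{Proofs in Section \ref{sec:theory}}

\subsection{Proofs of Lemma \ref{lem:adm}, Proposition \ref{prop:generic}, and Corollary \ref{cor:threshold}}

In general position, $\cF$ consists of all pairs $(F,i)$ with $|F|=i\in[m-1]$. We also use the union bound $p(l)\le lq/d$.

\begin{proof}[Proof of Lemma \ref{lem:adm}]
(i) At $\gamma=0$, inequality \eqref{eq:B} holds because $p(r)<1$. The left side of \eqref{eq:A} equals one at $\gamma=0$, with derivative
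\[
(\log2)\Big\{\frac{p_F}{\bar m}-(1-p_F)H(\alpha)\Big(\frac1{m-i}-\frac1{\bar m}\Big)\Big\}.
\]
This is negative exactly when $\bar m$ exceeds the term of $(F,i)$ in \eqref{eq:mstar}.

(ii) Here $\beta\le2/3$, $2^\beta\le1+\beta$, and $b_i-1=\beta i/(m-i)\le2$. The convex function $b\mapsto\alpha^b+(1-\alpha)^b$ equals $1$ at $b=1$ and is at most $1-3\alpha/2$ at $b=3$. It is therefore at most $1-3\alpha(b-1)/4$ in between. So \eqref{eq:A} follows from
\[
p_F<\tfrac34(1-p_F)\,\alpha i/(m-i),
\]
which holds since $p_F\le\alpha i/(6m)\le1/12$. Similarly, $(1-\alpha)^{1-\beta}\le1-\alpha(1-\beta)$ and $p(r)\le\alpha/3\le1/6$. Thus $p(r)\beta\le4\alpha/18<5\alpha/18\le(1-p(r))\alpha(1-\beta)$, which gives \eqref{eq:B}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:generic}]
For fixed $x$, any $m$ given rows of $\mathsf Q$ are almost surely independent on $T_x\cM$. By Fubini's theorem, for almost every $\mathsf Q$ this holds at $\zeta$-almost every $x$. It is an open condition in $x$ and determines all ranks, so almost every point is nondegenerate.

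The bound $r\le2m$ is trivial for $d\le2m+1$. Otherwise we use the dimension count of \citet{Wh36}. The kernel of $2m+1$ given rows of $\mathsf Q$ has the same law as the kernel of a standard Gaussian $(2m+1)\times d$ matrix. The triples $(x,x',\mathsf A)$ with $x\ne x'$ in $\cM$ and $\mathsf A(x-x')=0$ form a manifold of dimension
\[
2m+(2m+1)(d-1)=(2m+1)d-1.
\]
Its projection onto the space of matrices $\mathsf A$ is a null set.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:threshold}]
The term of rank $i$ in \eqref{eq:mstar} is less than $m$ exactly when $(m-i)p(i)/\{i(1-p(i))\}<H(\alpha)$, and greater than $m$ when this inequality is reversed. For $i=1$ the condition is \eqref{eq:threshold}. If \eqref{eq:threshold} holds, then $q/d<1/m$, and for every $i\in[m-1]$,
\[
\frac{(m-i)p(i)}{i(1-p(i))}\le\frac{(m-i)q}{d-iq}\le\frac{(m-1)q}{d-q}<H(\alpha).
\]
So $m_0<m$ under \eqref{eq:threshold}, and $m_0>m$ under the reverse inequality. Apply Theorem \ref{thm:main}.
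\end{proof}

\subsection{Proofs of Theorem \ref{thm:main}(i) and Theorem \ref{thm:risk}}

\begin{proof}
Let $(\gamma,\bar m)$ be admissible. It remains admissible when $\alpha$ is replaced by a slightly smaller $\alpha'$. Condition on the subsample and the seed. By Lemma \ref{lem:sample}(i), on $\Gamma$ and for large $n$, the tree is an $(\alpha',k/(2s),4\Lambda)$-tree. Theorem \ref{thm:geom} gives
\begin{equation}\label{eq:diam}
\int_\cK\E\big[\ind_\Gamma\,\Delta(L(x))^\gamma\big]\,\d\zeta(x)\lesssim(k/s)^{\gamma/\bar m}.
\end{equation}
Together with Lemma \ref{lem:sample}(ii), this proves Theorem \ref{thm:risk} for one tree. Jensen's inequality extends it to every $B$.

For Theorem \ref{thm:main}(i), take $\gamma$ from Lemma \ref{lem:adm}(i), and choose $\cK$ with $\zeta(\cK)$ as close to one as desired. By \eqref{eq:diam} and Markov's inequality, $\Delta(L(X_0))=O_\P((k/s)^{1/\bar m})$. By Lemma \ref{lem:sample}(ii), each tree has error $O_\P((k/s)^{1/\bar m}+k^{-1/2})$, with $\sqrt{\log n/k}$ in place of $k^{-1/2}$ without honesty. A union bound over the $B$ trees finishes the proof.
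\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(ii)}

\begin{proof}
Let $(F,i)$ attain $m_0$, and write $p:=p_F$. The rule splits every node with $|C|>\Lambda k$. If $J$ meets $F$, it uses the first coordinate of $J\cap F$ and sends $\lfloor|C|/2\rfloor$ points to the left. Otherwise it uses the first coordinate of $J$ and sends $\lceil\alpha|C|\rceil$ points to the left. Coordinate hyperplanes are $\zeta$-null by Assumption \ref{asp:manifold}(i), so almost surely there are no ties. The rule is regular for large $n$ and uses no outcomes.

We take $\P(D=1\mid X)=1/2$ and $Y(0)=0$. Then $\hat\tau(x)=\sum_lw_l(x)Y_l$, with nonnegative weights on the treated units that do not depend on the outcomes. With probability tending to one, $\Gamma$ holds for all $B$ trees. The weights then sum to one, are $O(1/k)$, and at most $B\Lambda k$ of them are nonzero. Put $\delta:=n^{-1/(m'+2)}$ and $v:=k/s$. By passing to subsequences, it suffices to treat the following two cases.

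\medskip
{\bf Part I. Small leaves: $v<\delta^{m'}$.} Here $k<n\delta^{m'}=\delta^{-2}$, so $\sum_lw_l(X_0)^2\ge\delta^2/(B\Lambda)$. Let $Y(1)=\pm1/2$ with equal probabilities, independently of $(X,D)$, so that $\tau=0$. By the Paley--Zygmund inequality, $|\hat\tau(X_0)|\ge\delta/(4\sqrt{B\Lambda})$ with probability at least $3/16-o(1)$.

\medskip
{\bf Part II. Large leaves: $v\ge\delta^{m'}$.} Take a nondegenerate point at which $F$ is a flat of rank $i$, and a basis $I\supset I_F$. Let $O$ be a small neighborhood of this point that $\pi_I$ maps diffeomorphically onto a cube. On $O$, every coordinate in $F$ is a function of $\pi_{I_F}$. Fix a compact $\cK\subset O$ of positive mass, and let $Q(x)$ be the cube of radius $\delta$ centered at $x$. We first show that, for each tree,
\begin{equation}\label{eq:thin}
\zeta\big(L(X_0)\cap Q(X_0)\big)\,\ind(X_0\in\cK)=o_\P(v).
\end{equation}
If $m'<m$, or if $v$ stays away from zero, this follows from $\zeta(Q(x))\lesssim\delta^m$ on $\cK$. We may therefore assume $m'<m_0$ and $v\to0$.

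Condition on a subsample in $\Gamma$, and use the path $C_0,\dots,C_T$ from the proof of Theorem \ref{thm:geom}. By Lemma \ref{lem:sample}(i), the mass fractions are $1/2+o(1)$ for splits in $F$, and $\alpha+o(1)$ and $1-\alpha+o(1)$ for the others. Hence $-\log_2\zeta(C_t)$ has bounded increments with conditional mean $\kappa+o(1)$, where $\kappa:=p+(1-p)H(\alpha)$. Since $T\lesssim\log(1/v)$, its martingale part at time $T$ is $O_\P(\sqrt{\log(1/v)})$. As $\zeta(C_T)\asymp v$,
\[
\kappa T=(1+o_\P(1))\log_2(1/v).
\]

Let $V(C):=\vol(\pi_{I_F}(C\cap O))$. A split in $F$ divides $V(C)$ between the two children, and no split increases it. For $\gamma\in(0,1)$, concavity gives
\[
\E[V(C_{t+1})^\gamma\mid\cG_t]\le\{1-p+p2^{-\gamma}+o(1)\}\,V(C_t)^\gamma\qquad(t<T).
\]
Now $(1-p+p2^{-\gamma})^{1/\gamma}\to2^{-p}$ as $\gamma\to0$. Optional stopping and Markov's inequality thus give $V(C_T)=O_\P(2^{-p'T})$ for every $p'<p$. Consequently $V(L(X_0))=O_\P(v^a)$ for every $a<p/\kappa$.

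Since $m_0=(m-i)/(1-p/\kappa)$, we can choose such an $a$ with $m-i>m'(1-a)$. In the chart $\pi_I$, the left side of \eqref{eq:thin} is at most a constant times $V(L(X_0))\delta^{m-i}$. Moreover,
\[
v^a\delta^{m-i}\le v\,\delta^{m-i-m'(1-a)}=o(v).
\]
This proves \eqref{eq:thin}. As $L(X_0)\cap Q(X_0)$ is a box, Lemma \ref{lem:sample}(i) shows that it contains $o_\P(k)$ points of $\cI$ when $X_0\in\cK$. Therefore
\begin{equation}\label{eq:weight}
\ind(X_0\in\cK)\sum_{l:X_l\in Q(X_0)}w_l(X_0)=o_\P(1).
\end{equation}

Finally, tile $\R^d$ by cubes of side $\delta$ with a uniform random shift, and give the cubes independent random signs. Let $\tau(x)$ be the distance from $x$ to the boundary of its cube, multiplied by the sign of that cube, and set $Y(1)=\tau(X)$. Each of these models belongs to $\cP$. With probability $2^{-d}$, independently of $X_0$, we have $|\tau(X_0)|\ge\delta/4$.

On that event, reversing the sign of the cube containing $X_0$ changes $\tau(X_0)$ by at least $\delta/2$. If $X_0\in\cK$, it changes $\hat\tau(X_0)$ by at most $\delta$ times the sum in \eqref{eq:weight}. When that sum is at most $1/10$, one of the two signs gives an error of at least $\delta/5$. Averaged over the random model, such an error has probability at least $2^{-d-1}\zeta(\cK)-o(1)$. The same bound therefore holds for the supremum over $\cP$.
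\end{proof}

\subsection{Proof of Proposition \ref{prop:bad}}

\begin{proof}
Put $b:=q/(\alpha d)$ and $\delta:=n^{-b}/16$. Take $\P(D=1\mid X)=1/2$, $Y(0)=0$, and $Y(1)=\tau(X)$, where $\tau(x)=\delta\cos(x_1/\delta)$. Every node is a box in the variable $u\in[0,1]^m$. Let $A(C)$ be the volume of its projection onto $(u_2,\dots,u_m)$.

A split in coordinate $1$ has probability at most $q/d$ and passes $A(C)$ to both children. Any other split divides $A(C)$ between them. Since $(1+q/d)(1-\alpha)^b\le1$, splitting does not increase the expected sum of $A(C)|C|^b$. Hence $\E\sum_LA(L)\le n^b$.

Each tree is constant on its leaves and bounded by $\delta$. Also $|\int_L\cos(x_1/\delta)\,\d\zeta|\le2\delta A(L)$. Therefore
\[
\E\int(\tau-\hat\tau)\cos(x_1/\delta)\,\d\zeta\ge\delta\Big(\frac12-\frac\delta4\Big)-2\delta^2n^b\ge\frac\delta4.
\]
So $|\hat\tau(X_0)-\tau(X_0)|$ has mean at least $\delta/4$ and is at most $2\delta$. It is thus at least $\delta/8$ with probability at least $1/16$.
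\end{proof}

\subsection{Proof of Theorem \ref{thm:clt}}

\begin{proof}
We use the H\'ajek projection, as in \citet{WA18}, and bound its variance from below through the leaf diameter. Put $h:=(k/s)^{1/m}$ and fix $\varepsilon>0$. By \eqref{eq:diam} and Markov's inequality, there are a compact set $\cK$ of nondegenerate points, a constant $\lambda$, and sets $\cK_n\subset\cK$ with $\zeta(\cK_n)\ge1-\varepsilon$ on which $\E[\ind_\Gamma\Delta(L(x))]\le\lambda h$. All bounds below are uniform over $x\in\cK_n$.

Let $u\in[s,2s]$ be the total subsample size, and let $U$ be the conditional expectation of $\xi(x)$ given the data. By Lemma \ref{lem:sample}(ii),
\begin{equation}\label{eq:bias}
\E|\hat\tau(x)-\tau(x)-U|\lesssim h+n^{-2}=o\big(\sqrt{s/(nk)}\big).
\end{equation}
The variable $U$ is a U-statistic of order $u$. Its kernel is $\xi(x)$ averaged over the ordering of the subsample, the seed, and the candidate sets. This kernel has mean zero and variance $O(1/k)$.

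Consider the kernel on observations $1,\dots,u$. By honesty, its conditional expectation given the first observation is $\epsilon_1w(X_1,D_1)$, where $w:=\E[S_1(x)\mid X_1,D_1]$. Define
\[
\mathring U:=\frac un\sum_{i=1}^n\epsilon_iw(X_i,D_i),\qquad\sigma_n^2(x):=\Var\mathring U\asymp\frac{u^2}n\,\E w^2.
\]

We have $|w|\lesssim1/k$ and $\E|w|\le2/u$, so $\sigma_n^2(x)\lesssim s/(nk)$. For the lower bound, note that $D_1$ determines the sign of $S_1(x)$. By exchangeability, for large $n$,
\[
u\,\E\big[|w|\,\ind(\|X_1-x\|\le2\lambda h)\big]\ge2\,\P\big(\Gamma,\ \Delta(L(x))\le2\lambda h\big)\ge2/3.
\]
Since $\P(\|X_1-x\|\le2\lambda h)\lesssim k/s$ on $\cK$, the Cauchy--Schwarz inequality gives $u^2\E w^2\gtrsim s/k$. Thus $\sigma_n^2(x)\asymp s/(nk)$.

The Hoeffding decomposition bounds $\E(U-\mathring U)^2$ by $(u/n)^2$ times the variance of the kernel. This is $o(\sigma_n^2(x))$, because $s/n\to0$. The summands of $\mathring U$ are independent, centered, and bounded by $O(s/(nk))=o(\sigma_n(x))$. The Berry--Esseen theorem and \eqref{eq:bias} now give the normal approximation uniformly on $\cK_n$. Since $\varepsilon$ is arbitrary, the theorem follows.
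\end{proof}

\section{Proofs of lemmas in Section \ref{sec:key}}

\subsection{Proof of Lemma \ref{lem:sample}}

\begin{proof}
The sets $C\times\{\omega\}$ form a class of finite VC dimension. The relative deviation inequalities of Vapnik and Chervonenkis \citep[Theorem 5.1]{BBL05} imply that, with probability at least $1-n^{-2}$,
\[
\big|N_\omega(C)-s\P(X\in C,D=\omega)\big|\lesssim\sqrt{s\zeta(C)\log n}+\log n
\]
for all boxes $C$ and both $\omega$. Call this event $\Gamma$. Part (i) follows from $k/\log n\to\infty$ and the overlap condition.

The first claim in (ii) follows from the Lipschitz condition on $\Gamma$ and from boundedness on $\Gamma^c$. Given the covariates and treatments, the $\epsilon_i$ are independent, centered, and bounded. For an honest rule, this remains true for $i\in\cI$ given the partition. Hence $\E\xi(x)^2\lesssim\E\sum_iS_i(x)^2\lesssim1/k$.

For a general rule, on $\Gamma$, $\xi(x)$ is a difference of two averages of at least $\eta k/2$ residuals. Each average runs over one of at most $2(s+1)^{2d}$ index sets determined by the covariates and treatments. Hoeffding's inequality and a union bound give $\E\xi(x)^2\lesssim\log n/k$.
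\end{proof}

\subsection{Proof of Lemma \ref{lem:shape}}

\begin{proof}
Choose a neighborhood $U\subset\cX$ of $x_0$ on which all ranks are constant. Take it small enough that the following hold for every basis $I$. The map $\pi_I$ is a diffeomorphism of $U$ onto an open subset of $\R^m$, and its inverse has bounded first and second derivatives. The density of $\zeta$ in this chart, and the absolute Jacobians of the changes between such charts, are continuous and bounded away from zero and infinity.

Take $O\subset U$ so small that each $\pi_I(O)$ lies in a cube whose concentric triple $\Omega_I$ lies in $\pi_I(U)$. We will shrink $O$ further, which does not affect the implied constants.

\medskip
{\bf Part I. An adapted chart.} Let $w_j>0$ be the diameter of the projection of $C\cap\cX$ onto coordinate $j$. Put $F_0:=\emptyset$. For $i=1,\dots,m$, let $j_i$ minimize $w_j$ over $j\notin F_{i-1}$. Put $\lambda_i:=w_{j_i}$, and let $F_i$ be the smallest flat containing $j_1,\dots,j_i$. Then $I:=\{j_1,\dots,j_m\}$ is a basis and $\lambda_1\le\dots\le\lambda_m$.

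Write $u_i=x_{j_i}$, $\varphi:=\pi_I^{-1}$, and
\[
V:=\pi_I(C\cap\cX)=\{u\in\Omega_I:\varphi(u)\in C\}.
\]
Because the ranks are constant, for $j\in F_i$ the component $\varphi_j$ depends only on $u_1,\dots,u_i$ on $\Omega_I$. Hence
\begin{equation}\label{eq:width}
\lambda_i\le w_j\lesssim\lambda_i\qquad(j\in F_i\setminus F_{i-1}).
\end{equation}

Define the \emph{$j$-depth} of a real number as its signed distance to the boundary of the $j$-th side of $C$, positive inside. This is a concave, $1$-Lipschitz function. For each $j$, pick two points of $V$ whose values of $\varphi_j$ differ by at least $w_j/2$. Let $z$ be the average of these $2d$ points. The average of $\varphi_j$ over the same points has $j$-depth at least $w_j/(4d)$.

By \eqref{eq:width}, the variables on which $\varphi_j$ depends vary by at most $w_j$ over the convex hull of $V$. By Taylor's theorem, $\varphi_j(z)$ differs from the above average by $O(w_j^2)$, and
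\[
\big|\varphi_j((1-t)u+tz)-(1-t)\varphi_j(u)-t\varphi_j(z)\big|\lesssim tw_j^2\qquad(u\in V,\ 0<t\le1).
\]
For small $O$ it follows that
\begin{equation}\label{eq:depth}
\varphi_j((1-t)u+tz)\ \text{ has $j$-depth at least }\ tw_j/(8d)\qquad(j\in[d],\ u\in V,\ 0<t\le1).
\end{equation}

\medskip
{\bf Part II. Proof of (a).} By \eqref{eq:width} and \eqref{eq:depth} with $t=1$, the set $V$ contains $z+\prod_l[-c\lambda_l,c\lambda_l]$ for a constant $c>0$. It is also contained in a box with sides $\lambda_1,\dots,\lambda_m$. Thus $\zeta(C)\asymp\lambda_1\cdots\lambda_m$. Moreover $\Delta(C)=\max_jw_j\asymp\lambda_m$.

Fix $i$, and write $u=(u',u'')\in\R^i\times\R^{m-i}$. Let $V'$ and $V''$ be the corresponding projections of $V$. The map $u'\mapsto(\varphi_j(u'))_{j\in I_{F_i}}$ is the nontrivial block of the change of charts from $I$ to $I_{F_i}\cup\{j_{i+1},\dots,j_m\}$. It is therefore injective, with a continuous nonvanishing Jacobian. Consequently, for any box $\tilde C\subset C$ of positive mass, with chart image $\tilde V$ and first projection $\tilde V'$,
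\begin{equation}\label{eq:fiber}
A_{F_i}(\tilde C)=c_{I,i}\,(1+o(1))\,\vol(\tilde V)/\vol(\tilde V').
\end{equation}
Here $c_{I,i}>0$ depends only on the ordered basis and on $i$, and $o(1)\to0$ uniformly as $O$ shrinks. Since $\vol(V')\asymp\lambda_1\cdots\lambda_i$, part (a) follows.

\medskip
{\bf Part III. Proof of (b).} Extend $I_F$ to a basis by adding a set $E\subset I$ of $m-i$ coordinates. In the resulting chart, $C'\cap\cX$ lies in the product of $\pi_{I_F}(C'\cap\cX)$ with intervals of lengths $w_j$, $j\in E$. Hence
\[
A_F(C')\lesssim\prod_{j\in E}w_j\le\lambda_{i+1}\cdots\lambda_m.
\]
If $F\ne F_i$, then some $j_l$ with $l\le i$ lies outside $F$, and we can begin the extension with it. The product is then at most $\lambda_i\lambda_{i+2}\cdots\lambda_m$.

\medskip
{\bf Part IV. Proof of (c).} Let $c_0$ be a Lipschitz constant for all the $\varphi_j$. For $t\in(0,1)$, put $V''_t:=(1-t)V''+tz''$. If $g<t/(8dc_0)$, then
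\begin{equation}\label{eq:product}
V'\times V''_t\subset V\subset V'\times V''.
\end{equation}
To see the first inclusion, take $u'\in V'$ and $u''=(1-t)\tilde u''+tz''$ with $\tilde u\in V$. For $j\in F_i$, the value $\varphi_j(u',u'')$ depends only on $u'$, so it lies in the $j$-th side of $C$. For $j\notin F_i$, it differs from $\varphi_j((1-t)\tilde u+tz)$ by at most $c_0\lambda_i\le c_0gw_j$, so it lies in that side by \eqref{eq:depth}.

By \eqref{eq:product}, every $\tilde C\subset C$ as in \eqref{eq:fiber} satisfies
\[
\frac{\vol(\tilde V)}{\vol(\tilde V')}\le\vol(V'')\le(1-t)^{-m}\,\frac{\vol(V)}{\vol(V')}.
\]
With \eqref{eq:fiber}, this gives the first claim of (c) when $t$ and $O$ are small.

Now let the split coordinate $j$ belong to $F_l\setminus F_{l-1}$ with $l>i$. Replacing $j_l$ by $j$ in $I$ gives another basis. In that chart, the part of $C$ within distance $c_0\lambda_i$ of the splitting hyperplane is seen to have mass $\lesssim(\lambda_i/\lambda_l)\zeta(C)\le g\zeta(C)$. By \eqref{eq:product} and (a), the part of $C$ whose chart image lies outside $V'\times V''_t$ has mass $\lesssim t\zeta(C)$.

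Choose $t$, and then $g$, so small that these two masses add up to less than $\alpha\zeta(C)$. Then $C'$ contains a point $\varphi(u',u'')$ with $u''\in V''_t$, at distance more than $c_0\lambda_i$ from the hyperplane. Since $\varphi_j$ varies by at most $c_0\lambda_i$ over $V'\times\{u''\}$, the child $C'$ contains the image of this whole set. Thus $C'\cap\cX$ and $C\cap\cX$ have the same projection onto $I_{F_i}$, and $A_{F_i}(C')=aA_{F_i}(C)$.
\end{proof}

\end{document}
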